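# Uniform Approximation of Shift Equivariant Mappings through Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which invertible shift equivariant mappings can be approximated by flow maps of convolutional dynamical systems, in the uniform norm and independently of the image size. The shift itself cannot: until the time horizon grows linearly with the size, no local flow does appreciably better than a constant output. For one channel, or for grids of dimension $d\le4$, we prove that a sign and $d$ winding numbers are the only obstructions, and we determine the necessary receptive field up to a constant factor. This criterion fails from dimension five on. In dimension $4p+1$, approximability forces a higher winding number to be divisible by a Bernoulli denominator $12,240,252,\dots$. All these invariants are computed from a derivative of the target, yet the derivatives of the approximants are not assumed to converge.

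## 1 Introduction

Convolutional networks owe much of their usefulness to two properties. Their layers commute with shifts, and one set of weights can be applied to images of every size. Li, Lin and Shen [21] idealized deep residual networks with symmetry as equivariant dynamical systems. They proved that convolutional flows with one channel, and with filters as large as the image, approximate every continuous shift invariant function in $L^p$. Later work treats small filters and equivariant targets [22], and transformer-type layers [7]. In these results the image size is fixed before the network is chosen.

Since the translation group is abelian, the shift operator defining the symmetry in [21] is itself an equivariant mapping. This suggests a question: *can a shift equivariant flow shift an image?* On a ring of even length, orientation rules out a one-channel shift by one pixel. A shift by two pixels meets no such objection, because at every size it is the exponential of a convolution. We show that it nevertheless requires a time horizon that grows at least linearly with the size. We then study which invertible local mappings can be approximated uniformly by one flow at all sizes.

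The candidate obstructions are easy to name. Differentiating the target at a constant image gives a convolution, whose symbol has homotopy invariants. They obstruct exact representation and $C^1$ approximation, since a flow can be differentiated too. The difficulty is that uniform closeness says nothing about derivatives. Moreover, the tolerance at which approximation fails must not depend on how many pixels the network couples. Our main contribution is to overcome both problems. The ordinary winding numbers survive uniform approximation, and the higher ones survive at least modulo explicit integers.

In a fixed dimension, uniform approximation of diffeomorphisms by flows is studied in [26], topological limitations in [8], and minimal time in [6]. Cai and Tai [5] prove uniform universality for zero-padded convolutional flows on a fixed grid, where the padding breaks the symmetry. For linear convolutions, disconnectedness of the parameter space was observed in [20], and the homotopy invariants of symbols are familiar from topological insulators [25].

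The closest precedents for our result on the shift are the index theories of reversible and quantum cellular automata [16, 11]. In particular, Ranard, Walter and Witteveen [24] show that local Hamiltonians cannot generate a translation. These theories use finite alphabets or finite-dimensional matrix algebras, and do not cover nonlinear mappings of real-valued pixels. For the higher obstructions we borrow Kitaev's trace formula for flux [18], Hastings' use of immersions to pull back lattice systems [12], and the counting of identical boundary pieces behind mod $k$ index theory [10]. To our knowledge, it was not known that any part of a higher winding number persists under nonlinear uniform approximation.

Section 2 fixes the setting. Section 3 states the results and their applications, and Section 4 proves them. Three auxiliary lemmas are proved in the appendix.

## 2 Preliminaries

We use the following notation.

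1. Signals with $c$ channels on a $d$-dimensional grid form the space $\mathbb X=\ell^\infty(\mathbb Z^d;\mathbb R^c)$, with norm $\|x\|=\sup_{i,\alpha}|x_{i,\alpha}|$. Its unit ball $K$ is compact in the product topology.
2. Images of size $\mathbf n=(n_1,\dots,n_d)$ are the $\mathbf n$-periodic signals. Those lying in $K$ form the cube $K_{\mathbf n}$. We write $\|f\|_{C(K)}=\sup_{x\in K}\|f(x)\|$, and likewise for $K_{\mathbf n}$.
3. The shifts are $(\mathfrak t^jx)_i=x_{i+j}$. We write $|j|=\max_a|j_a|$, and $e_a$ for the coordinate vectors.

### 2.1 Convolutional Dynamical Systems

A mapping $f:\mathbb X\to\mathbb X$ is *local of radius $r$* if $f(x)_i=f_0((x_{i+j})_{|j|\le r})$ for a continuous *rule* $f_0$. Local mappings commute with shifts and preserve periodicity.

Fix a Lipschitz, non-affine activation $\sigma$. The control family $\mathcal F_r$ consists of the local mappings with rules
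$$v\,\sigma\Big(\sum_{|j|\le r}w_j\cdot x_j+b\Big),\qquad v,w_j\in\mathbb R^c,\quad b\in\mathbb R .$$
For $c=1$ and full-size filters, this is the family $\mathcal F_{*,1}$ of [21]. Let $\phi(f,\tau)$ be the flow map of $\dot x=f(x)$. The attainable set $\mathcal A_r$ consists of the compositions $\phi(f_L,\tau_L)\circ\dots\circ\phi(f_1,\tau_1)$ with $f_l\in\mathcal F_r$ and $\tau_l\ge0$. The *time horizon* of a composition is $T=\sum_l\tau_l\operatorname{Lip}f_l$.

A *residual network* will always mean an invertible one in the sense of [4], with respect to the norm of $\mathbb X$:
$$(\mathrm{id}+f_L)\circ\dots\circ(\mathrm{id}+f_1),\qquad f_l\text{ local},\quad \operatorname{Lip}f_l<1 .$$
Its *receptive radius* is the sum of the radii of its branches $f_l$. By Euler discretization, compositions of flows of Lipschitz local mappings are limits of residual networks, uniformly on bounded sets.

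### 2.2 Regular Mappings and Their Winding Numbers

**Definition 1 (Regular mapping).** A local mapping $\Phi$ is *regular* if its rule is $C^1$ and there is $\mu>0$ with $\|\Phi(x)-\Phi(y)\|\ge\mu\|x-y\|$ for all $x,y\in K$.

The derivative $A=D\Phi(0)$ is a convolution, $(Ax)_i=\sum_jA_jx_{i+j}$, and $\|Ax\|\ge\mu\|x\|$. Testing on plane waves shows that its symbol $\hat A(\theta)=\sum_jA_je^{\mathrm ij\cdot\theta}$ is invertible for every $\theta\in\mathbb T^d$. It also satisfies
$$\hat A(-\theta)=\overline{\hat A(\theta)}.\tag{1}$$
Conversely, a convolution with invertible symbol is regular, because the inverse symbol has summable Fourier coefficients.

**Definition 2 (Index).** We put $\operatorname{ind}\Phi=(s,\mathbf k)$, where $s$ is the sign of $\det\hat A(0)$ and $k_a$ is the winding number of $\det\hat A$ along the $a$-th axis. The index is *trivial* if it equals $(1,\mathbf 0)$. For $d=4p+1$ we also define the integer
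$$\nu(\Phi)=\frac{(2p)!}{d!\,(2\pi\mathrm i)^{2p+1}}\int_{\mathbb T^d}\operatorname{tr}\big(\hat A^{-1}\mathrm d\hat A\big)^d .$$
Up to sign, it is the top component of the odd Chern character of $\hat A$.

**Definition 3.** A regular mapping $\Phi$ is *approximable* if for every $\varepsilon>0$ some $\varphi\in\mathcal A_1$ satisfies $\|\varphi-\Phi\|_{C(K)}\le\varepsilon$. It is *obstructed* if there is $\varepsilon_0>0$ such that every residual network $\varphi$ satisfies $\|\varphi-\Phi\|_{C(K)}\ge\varepsilon_0$.

Every finite pattern occurs in a periodic signal. Hence, for local mappings, the error on $K$ is the supremum of the errors on the $K_{\mathbf n}$. For an obstructed mapping, therefore, no composition of Lipschitz local flows is accurate at all sizes, whatever its filters or activation.

## 3 Main Results

### 3.1 Approximation by Flows

We start with the shift. Higher dimensions reduce to $d=1$ by considering signals that vary along one axis.

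**Theorem 1.** *Let $d=1$. Let $S$ shift channel $\alpha$ by $k_\alpha$ sites, where $\sum_\alpha k_\alpha\ne0$, and put $k_*=\max_\alpha|k_\alpha|$. If $\varphi$ is a composition of flows of Lipschitz local mappings of radius $r\ge1$, with time horizon $T$, then*
$$\|\varphi-S\|_{C(K_n)}\ge1-\exp\Big(3eT+1-\frac{\lfloor n/2\rfloor-k_*}{r}\Big).$$

The constant output $0$ has error $1$. Thus a flow gains almost nothing from its input until $T$ is of order $n/r$.

**Theorem 2.** *Every regular mapping with nontrivial index is obstructed. If $c=1$ or $d\le4$, every regular mapping with trivial index is approximable.*

The restriction on the dimension is necessary. Let $B_2=\frac16$, $B_4=-\frac1{30},\dots$ be the Bernoulli numbers. Let $\Lambda_p$ be the denominator of $B_{2p}/2p$ for odd $p$, and of $B_{2p}/4p$ for even $p$. The first values are $12,240,252,480$.

**Theorem 3.** *Let $d=4p+1$ with $p\ge1$. If $\Phi$ is regular and $\Lambda_p$ does not divide $\nu(\Phi)$, then $\Phi$ is obstructed.*

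**Remark 1.** For $d\ge5$ and $c\ge2$ we do not obtain a complete classification. In particular, we do not know whether a mapping with $d=5$ and $\nu=12$ can be approximable.

### 3.2 Temporal Discretization

For discrete networks we can determine the cost of a nontrivial index at each size. Let $R_{\mathbf n}(\Phi,\varepsilon)$ be the least receptive radius of a residual network with branches in $\bigcup_{r\ge0}\mathcal F_r$ and error at most $\varepsilon$ on $K_{\mathbf n}$. It is $\infty$ if no such network exists.

**Theorem 4.** *Let $c=1$ or $d\le4$, and let $\Phi$ be regular, with radius $\rho$ and index $(s,\mathbf k)$. There is $\varepsilon_0>0$ such that the following holds whenever $0<\varepsilon<\varepsilon_0$ and $\min_an_a>2\rho$.*

1. *If $s=-1$, or if $k_a$ is odd and $n_a$ is even for some $a$, then $R_{\mathbf n}(\Phi,\varepsilon)=\infty$.*
2. *Otherwise, with $n_*=\max(\{0\}\cup\{n_a:k_a\neq0\})$,*
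$$n_*/2\le R_{\mathbf n}(\Phi,\varepsilon)\le C(\Phi,\varepsilon,\sigma)\,(1+n_*).$$

So the receptive field must wrap around the image along every axis with nonzero winding number.

### 3.3 Applications

**Shifts and filters.** Let $c=d=1$. The mapping $x\mapsto2x+\mathfrak t^2x$ has trivial index, so one network approximates it at all sizes. The mappings $\mathfrak t^2$ and $x\mapsto x+2\mathfrak t^2x$ have index $(1,2)$. They can be approximated at each size, but require a receptive radius of order $n$.

**Semi-discrete transport.** Consider any method-of-lines scheme for $u_t=u_x$ with a finite stencil and a Lipschitz right-hand side, on a periodic grid of unit spacing. The scheme may be nonlinear or learned. By Theorem 1, its worst-case error at time $1$ over data in $K_n$ is at least $1-o(1)$ as $n\to\infty$.

**The Wilson–Dirac operator.** The next example shows that Theorem 2 is sharp in $d$.

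**Corollary 1.** *Trivial index implies approximability for every number of channels if and only if $d\le4$.*

*Proof.* Let $X,Z$ be the real Pauli matrices, let $J=XZ$, and let $q_1,q_2,q_3$ be the left multiplications by the imaginary quaternion units on $\mathbb R^4$. Put
$$(g_1,\dots,g_5)=(X\otimes I,\ Z\otimes I,\ J\otimes q_1,\ J\otimes q_2,\ J\otimes q_3).$$
These are real symmetric anticommuting involutions of $\mathbb R^8$, with product $\pm I$. Consider the real nearest-neighbour convolution on $\mathbb Z^5$ with symbol
$$\hat A(\theta)=u_0I+\mathrm i\sum_au_ag_a,\qquad u_0=4-\sum_a\cos\theta_a,\qquad u_a=\sin\theta_a .$$
The vector $u\in\mathbb R^6$ never vanishes, and $\det\hat A=\|u\|_2^8$. So the index is trivial.

The map $u/\|u\|_2:\mathbb T^5\to S^5$ has degree $\pm1$, because $\theta=0$ is the only preimage of $(-1,0,\dots,0)$ and is nondegenerate. As a complex Clifford module, $\mathbb C^8$ consists of two copies of one irreducible module. Each copy gives a generator of $\pi_5(U)$ [2]. Hence $\nu=\pm2$, and $A$ is obstructed by Theorem 3.

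For $d>5$, let $A$ act along the first five axes and restrict to signals that are constant along the others. The case $d\le4$ is Theorem 2. ∎

## 4 Technical Details

### 4.1 Proof Outline

The bounds involving winding numbers use the odd part $\frac12(\varphi(x)-\varphi(-x))$ of a network. It vanishes only at $0$, and it can be deformed to the identity through local odd mappings with the same property.

For Theorem 1, we cut the ring open and apply the Borsuk–Ulam theorem. The shift supplies more unknowns than equations.

For Theorem 3, we run several copies of the network near an immersed hypersurface. The copies are permuted along loops, and the resulting vector bundle is flat outside $m$ identical caps. Linear index theory computes the flux through the hypersurface in terms of $\nu$. A nonlinear deformation to the identity confines this flux to the caps, so it must be divisible by $m$.

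The positive results join the target to the identity by a path of embeddings, and follow this path with a flow.

### 4.2 Proof of Theorem 1

**Proposition 1.** *Let $S$ be as in Theorem 1. Let $\varphi$ be a residual network whose branches have radius at most $r$ and Lipschitz constants $q_l$. Choose $\kappa>1$ with all $\kappa q_l<1$, and put $M=\prod_l(1-\kappa q_l)^{-1}$ and $m=\lfloor n/2\rfloor$. Then*
$$\|\varphi-S\|_{C(K_n)}\ge1-M\eta,\qquad\eta=M^2\kappa^{1-(m-k_*)/r}.$$

Theorem 1 follows by taking Euler discretizations and $\kappa=e$, since then $M\to e^{eT}$.

*Proof.* We may assume $\eta<1$, so $m-k_*>r$. After reflecting the ring, we may assume $\sum_\alpha k_\alpha>0$. After mollifying the rules, we may assume they are $C^1$.

Run the network from $x$ and from $-x$. Let $B_l(x)$ be the average of $Df_l$ over the segment joining the two inputs of layer $l$. Then $B_l$ is continuous and even in $x$, has norm at most $q_l$, and
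$$\tfrac12(\varphi(x)-\varphi(-x))=U(x)x,\qquad U=(I+B_L)\cdots(I+B_1).$$
Label the sites $0,\dots,n-1$. Obtain $\tilde B_l$ from $B_l$ by deleting the entries that wrap around the ring, and let $\tilde U$ be the corresponding product.

Consider signals supported on $\{(i,\alpha):i<m+k_\alpha\}$. They form a space of dimension greater than $cm$. By the Borsuk–Ulam theorem, one of them has $\|x\|=1$ and
$$y:=\tilde U(x)x=0\quad\text{at all sites }i<m .$$
Fix this $x$, and let $x^l=(I+\tilde B_l)\cdots(I+\tilde B_1)x$.

Use the weighted maximum norms with weights $\kappa^{(m-i)_+/r}$ and $\kappa^{(i-m-k_*)_+/r}$. In both, $\tilde B_l$ has norm at most $\kappa q_l$. So all partial products of $\tilde U$, and their inverses, have norm at most $M$. In the first norm $y$ has size at most $M$, and in the second $x$ has size $1$. Propagating backward from $y$ and forward from $x$ gives
$$|x^l_{j,\alpha}|\le\eta\quad\text{if }j<\max(r,k_*)\text{ or }j\ge n-r.\tag{2}$$
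The deleted entries only read such sites. Therefore
$$\|Ux-\tilde Ux\|\le\eta\sum_lq_l\prod_{l'>l}(1+q_{l'})\le M\eta .$$

Choose $(j,\alpha)$ with $|x_{j,\alpha}|=1$. By (2) and the support condition, $i=j-k_\alpha$ lies in $[0,m)$. Thus $|(Sx)_{i,\alpha}|=1$, while $|(Ux)_{i,\alpha}|\le M\eta$. The error at $x$ or at $-x$ is at least $1-M\eta$. ∎

### 4.3 Proof of Theorem 2

The following three lemmas are proved in the appendix.

**Lemma 1.** *The flow maps of every Lipschitz local mapping are limits of elements of $\mathcal A_1$, uniformly on bounded sets.*

**Lemma 2.** *Let $\Psi_t$, $0\le t\le1$, be regular mappings with a common $\mu$, whose rule is a polynomial in $t$ and finitely many coordinates. If $\Psi_0$ is approximable, so is $\Psi_1$.*

**Lemma 3.** *If $c=1$ or $d\le4$, a symbol with trivial index is homotopic to $I$ through continuous invertible symbols satisfying (1).*

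**Sufficiency.** Approximate the rule of $\Phi$ in $C^1$ on the cube by polynomials. A sufficiently close approximation preserves regularity and the index, so we may assume that the rule is a polynomial. The usual rescaling path
$$\Psi_t(x)=t^{-1}\big(\Phi(tx)-\Phi(0)\big)+t\Phi(0)$$
joins $A$ to $\Phi$ and satisfies the hypotheses of Lemma 2.

Next, sample the homotopy of Lemma 3 finely, and replace the interior samples by close Fejér means. This gives a polygonal path of finite real filters from $I$ to $A$, all with invertible symbols. Their inverses are uniformly bounded by compactness. Applying Lemma 2 to each segment, and then to $\Psi_t$, shows that $\Phi$ is approximable.

For necessity we need two further facts.

**Lemma 4.** *If a residual network satisfies $\|\varphi-\Phi\|_{C(K_{\mathbf n})}<\mu$, then $s=1$, and $k_a$ is even whenever $n_a$ is even.*

*Proof.* Restrict to the constant signals or, for even $n_a$, to the signals depending only on the parity of $i_a$. On the unit cube of either space, $\Phi$ and $\varphi$ have the same Brouwer degree at $\Phi(0)$.

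For $\varphi$ this degree is nonnegative, since $\varphi$ is a homeomorphism isotopic to the identity. For $\Phi$ it is the sign of $\det\hat A(0)$, respectively of $\det\hat A(0)\det\hat A(\pi e_a)$. By (1), these signs are $s$ and $(-1)^{k_a}$. ∎

**Lemma 5.** *If $\Phi$ is not obstructed, then $A$ is a limit of residual networks, uniformly on bounded sets.*

*Proof.* If $\varphi$ is a residual network, so is $x\mapsto\delta^{-1}(\varphi(\delta x)-\Phi(0))$. First take $\delta$ small, and then take $\|\varphi-\Phi\|_{C(K)}$ much smaller than $\delta$. ∎

**Necessity.** Suppose that $\Phi$ is not obstructed. Lemma 4 gives $s=1$. Fix an axis $a$ and restrict to signals depending only on $i_a$, so that $d=1$. Let $S$ shift the first channel by $k_a$.

The smooth symbol $\hat A^{-1}\hat S$ has trivial index. Its Fourier partial sums give finite filters $B$ of trivial index with $AB\to S$ in operator norm. Each $B$ is approximable by the sufficiency part. Together with Lemma 5, this gives a residual network within $\frac12$ of $S$ on $K$. Letting $n\to\infty$ in Proposition 1 shows that $k_a=0$. ∎

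### 4.4 Proof of Theorem 4

Part 1 is Lemma 4. For the lower bound in part 2, suppose that $k_a\ne0$ and that a network has receptive radius $R<n_a/2$. Restrict it and $\Phi$ to signals depending only on $i_a$. Every pattern of length $2\max(R,\rho)+1$ occurs in an $n_a$-periodic signal. Hence the error on $K_{\mathbf n}$ is at least the error on the whole one-dimensional cube, which Theorem 2 bounds from below.

For the upper bound, let $S$ shift the first channel by $\mathbf k$. Then $\Phi\circ S^{-1}$ has trivial index and is approximated by one fixed Lipschitz network. It remains to approximate a one-channel shift $\mathfrak t^k$ on $\mathbb Z_n$ with receptive radius $O(n)$, when $n$ is odd or $k$ is even.

On the frequencies $\theta\in\frac{2\pi}n\mathbb Z\cap(-\pi,\pi]$, put $\hat w(\theta)=\mathrm ik\theta$, except that $\hat w(\pi)=0$. This defines a real filter $w$ with $e^w=\mathfrak t^k$ and $w_0=0$. The cyclic variation of $\hat w$ is at most $4\pi|k|$. Summation by parts therefore gives $|w_j|\le\pi|k|/|j|$ for $0<|j|\le n/2$.

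Write $w=\sum_{l=0}^Lw^{(l)}$, where $w^{(l)}$ is supported on $2^{l-1}<|j|\le2^l$ and $2^L\le n$. Each piece has operator norm at most $2\pi|k|$. Put $m_l=\lceil m2^{(L-l)/2}\rceil$, with $m$ large. Since convolutions commute,
$$\prod_l\big(I+w^{(l)}/m_l\big)^{m_l}=\mathfrak t^ke^{E},\qquad\|E\|\le\sum_l\frac{(2\pi k)^2}{m_l}=O(1/m).$$
The receptive radius is at most $\sum_lm_l2^l=O(mn)$.

Finally, choose $b$ at which $\sigma'(b)$ exists and is nonzero. Replace each linear branch $W$ by $\sigma(hWx+b)/(h\sigma'(b))$, followed by a layer of radius $0$ that subtracts $\sigma(b)/(h\sigma'(b))$. For large $m$ these branches are contractions. As $h\to0$, each pair of layers converges to $I+W$ on bounded sets. ∎

### 4.5 Proof of Theorem 3

Throughout, $d=4p+1$. We write $\mathrm{ch}_j$ for the Chern character form of degree $2j$, complexifying real bundles first.

**Definition 4 (Cap).** A *cap* is a compact stably framed $4p$-manifold $C$ with boundary, carrying a real Euclidean vector bundle $E$ with a metric connection, such that:

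1. near $\partial C$, the bundle $E$ is the flat bundle associated with a principal $G$-bundle, where $G$ is a group of signed permutation matrices;
2. $\mathrm{ch}_j(E)$ vanishes in $H^{2j}(C,\partial C;\mathbb R)$ for $0<j<2p$.

Its *charge* is $\gamma=\int_C\mathrm{ch}_{2p}(E)$.

**Proposition 2.** *If $\Phi$ is not obstructed, then $\nu(\Phi)\gamma\in\mathbb Z$ for every cap.*

We first deduce the theorem by exhibiting caps.

*Proof of Theorem 3 for $p=1$.* Let $(e,a)=(4,1)$ or $(6,2)$. Let $C$ be the disc bundle over $S^2$ with Euler number $e$. It is parallelizable because $e$ is even. Let $L$ be the complex line bundle on $C$ of degree $a$ on the zero section.

On the lens space $\partial C$, the bundle $L$ has order $e/a$. So it has a unitary connection that is flat near $\partial C$, with holonomy of order $4$ or $3$. Its Chern form represents $a/e$ times the Thom class, and hence $\int_Cc_1(L)^2=a^2/e$.

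Take $E=\mathbb R\oplus L$. Rotations of $\mathbb R^3$ of order $4$ or $3$ are symmetries of a cube, so they are signed permutations in a suitable basis. Also $\mathrm{ch}_1(E)=0$ and $\mathrm{ch}_2(E)=c_1(L)^2$. We obtain caps of charges $\frac14$ and $\frac23$, so $12$ divides $\nu$ unless $\Phi$ is obstructed. ∎

*Proof of Theorem 3 for $p\ge2$.* Let $\mathscr S_q$ be the symmetric group. We use three classical facts.

- Every element of the stable homotopy group $\pi^s_{4p-1}=\pi_{4p-1}(B\mathscr S_\infty^+)$ is represented by a homology sphere $\Sigma^{4p-1}$ with a homomorphism $\pi_1\Sigma\to\mathscr S_q$ [13]. One may take $\Sigma$ smooth, and it is stably parallelizable [17].
- The Chern–Simons number of the associated flat permutation bundle, taken for $\mathrm{ch}_{2p}$ and valued in $\mathbb R/\mathbb Z$, is up to sign the complex $e$-invariant of that element [23, 15].
- The image of the complex $e$-invariant on $\pi^s_{4p-1}$ is cyclic of order $\Lambda_p$ [1].

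Choose an element whose $e$-invariant has order $\Lambda_p$. Since $\widetilde{KO}(\Sigma)=\widetilde{KO}(S^{4p-1})=0$, its permutation bundle becomes trivial after adding trivial summands. On $C=\Sigma\times[0,1]$, interpolate between its flat connection and a trivial connection.

Condition 2 holds because $H^{2j}(C,\partial C)=H^{2j-1}(\Sigma)=0$ for $0<j<2p$. The charge is the Chern–Simons number, up to sign and modulo $\mathbb Z$. Proposition 2 now gives the claim. ∎

The rest of this section proves Proposition 2.

#### 4.5.1 Closing Up the Caps

The framed bordism group $\Omega^{\rm fr}_{4p-1}(BG)$ is torsion, since rationally it equals $H_{4p-1}(BG;\mathbb Q)=0$. Thus some number $m\ge1$ of copies of $\partial C$ bound a stably framed manifold over which the $G$-bundle extends.

Glue in copies $C_1,\dots,C_m$ of $C$, and take connected sums if necessary. We obtain a closed, connected, stably framed manifold $N$. The bundle $E$ extends to $N$, with its flat $G$-structure on a neighbourhood $O$ of the closure of $N\setminus\bigcup_iC_i$. In real cohomology,
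$$\mathrm{ch}_j(E)=0\quad(0<j<2p),\qquad\int_N\mathrm{ch}_{2p}(E)=m\gamma.\tag{3}$$

Since $SO/SO(d)$ is $4p$-connected, the stable framing comes from a trivialization of $TN\oplus\mathbb R$ that is the same on all caps. By Hirsch's theorem [14], in positive codimension every fibrewise injective bundle map $TN\to\mathbb R^d$ is homotopic to the differential of an immersion. This also holds relative to a closed region near which it is already such a differential.

Apply the theorem first to $C$ and then to $N$. We get an immersion $\iota:N\to\mathbb R^d$ whose restrictions to the $m$ caps are identical. Using the oriented unit normal $\mathsf n$ and a small $\delta>0$, extend it to an immersion
$$\iota:W=N\times[-10,10]\to\mathbb R^d,\qquad\iota(z,t)=\iota(z)+\delta t\,\mathsf n(z).$$

#### 4.5.2 The Flux of the Linear Part

For large $\lambda$, the *sites* are the $O(\lambda^d)$ points of $\iota^{-1}(\lambda^{-1}\mathbb Z^d)$. For a site $v$, let $v+j$ be the endpoint of the lift at $v$ of the segment $j/\lambda$.

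Let $E$ be any real or complex bundle over $W$ with a metric connection. Put $H_v=\mathbb R^c\otimes E_v$. For an interval $I$, let $H_I$ be the sum of the $H_v$ with $t(v)\in I$. Define
$$(Dx)_v=\sum_j(A_j\otimes\tau_{v,j})\,x_{v+j},$$
where $\tau_{v,j}$ is parallel transport from $v+j$ to $v$ along the segment. Terms leaving $W$ are omitted.

Choose a finite real filter $B$ such that, for both $BA-I$ and $AB-I$, the Euclidean operator norms of the coefficients sum to at most $\frac14$. Define $D_B$ from $B$ as $D$ was defined from $A$. Holonomy around loops of boundedly many lattice steps tends to the identity. So, away from $\partial W$, both $I-D_BD$ and $I-DD_B$ have $\ell^2$ norm at most $\frac12$ for large $\lambda$. Put
$$Q=\sum_{0\le l<\sqrt\lambda}(I-D_BD)^lD_B .$$
This operator couples only sites at distance $o(1)$ in $W$. On $|t|\le9$ it is uniformly bounded, and
$$QD\approx I\approx DQ .$$
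Here $\approx$ means equality up to an error smaller than every power of $1/\lambda$. Since dimensions grow polynomially, the choice of norm is immaterial and we may take traces.

For $|b|\le7$, let $\chi_b$ be the projection onto the sites with $t\le b$. The operator $\Gamma_b=Q[D,\chi_b]$ is supported within $o(1)$ of the level $b$. On $H_{[b-1,b+1]}$, the operator $\chi_b-\Gamma_b\approx Q\chi_bD$ is bounded and approximately idempotent. Holomorphic functional calculus gives a true idempotent $\Pi_b$ on this space with
$$\Pi_b\approx Q\chi_bD.\tag{4}$$
It is real if $E$ is real. Define the integer *flux*
$$F(E)=\operatorname{rank}\Pi_b-\dim H_{[b-1,b]}\approx-\operatorname{Tr}\Gamma_b .$$
It does not depend on $b$, because
$$\operatorname{Tr}(\Gamma_{b'}-\Gamma_b)=\operatorname{Tr}\big((QD-DQ)(\chi_{b'}-\chi_b)\big)\approx0 .$$
It is additive under direct sums and unchanged by complexification. The estimates are uniform along a segment of connections, so any two given connections have the same flux for large $\lambda$.

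**Lemma 6.** *Let $E$ satisfy (3), and let $E_0$ be the trivial bundle of the same rank. For large $\lambda$,*
$$F(E)-F(E_0)=\pm\nu\,m\gamma .$$

*Proof.* Work with complex bundles. The Chern character is a rational isomorphism. So (3) implies that a multiple of $E$ is stably isomorphic to a bundle that is trivial outside a small disc of $N$. By additivity, it suffices to prove $F(E)-F(E_0)=\pm\nu\int_N\mathrm{ch}_{2p}(E)$ for such a bundle. We give it a connection that is trivial outside the disc.

Place the disc near a point where $\iota(N)$ is farthest from the origin. A neighbourhood of the disc then lies on a smooth radial graph $N'\cong S^{4p}$. The trace of $\Gamma_0$ is a sum of terms, each depending only on an $o(1)$-neighbourhood of a site. Hence replacing $N$ by $N'$ leaves $F(E)-F(E_0)$ unchanged, and we may work on $N'$.

Write the bundle as the range of a smooth projection $P(\xi)$ on $\mathbb R^d\setminus\{0\}$, homogeneous of degree $0$, and use the connection $P\,\mathrm d$. In lattice units, $D$ is then the restriction of an operator $D'$ on $\ell^2$ sections over $\mathbb Z^d$ that does not depend on $\lambda$. We define it arbitrarily at the finitely many sites near the origin. It is a compact perturbation of $PAP$.

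After Fourier transformation, $PAP+(I-P)$ is an elliptic pseudodifferential operator on $\mathbb T^d$. Its symbol on $\mathbb T^d\times S^{4p}$ is $\hat A\otimes P+I\otimes(I-P)$, which represents the product of the classes of $\hat A$ and $E$. On a torus, the Atiyah–Singer theorem [3] gives the index, up to sign, as the integral of the odd Chern character of the symbol. Thus
$$\operatorname{index}D'=\pm\nu\int_{N'}\mathrm{ch}_{2p}(E).$$

It remains to identify the flux with this index. Choose a bounded $Q'$ such that $P_1=I-Q'D'$ and $P_2=I-D'Q'$ are the projections onto the kernel and cokernel. Let $\chi$ project onto the lattice points on the inner side of $\lambda N'$. Then
$$\operatorname{Tr}Q'[D',\chi]=\operatorname{Tr}(P_2-P_1)\chi\longrightarrow-\operatorname{index}D' .$$
Moreover,
$$[D',\chi](Q-Q')=[D',\chi](QD'-I)Q'+[D',\chi]QP_2 .$$
The first term is $\approx0$ and has rank $O(\lambda^d)$. In the second, $[D',\chi]Q$ is bounded and supported on sites tending to infinity, while $P_2$ is fixed and has finite rank. Both traces tend to zero. Hence $F(E)=\pm\operatorname{index}D'$ on $N'$. For the trivial bundle the index is zero, which completes the proof. ∎

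#### 4.5.3 Divisibility of the Flux

**Lemma 7.** *If $\Phi$ is not obstructed, then $m$ divides both $F(E)$ and $F(E_0)$ for large $\lambda$.*

Lemmas 6 and 7 together prove Proposition 2.

We use the cohomological index of [9]. For a compact symmetric set $Z\subset\mathbb R^n\setminus\{0\}$, let $\operatorname{ht}Z$ be the least $k$ with $w^k=0$. Here $w\in\check H^1(Z/\pm;\mathbb Z_2)$ classifies the double cover. It has the following properties.

- **(H1)** It is subadditive under unions. An odd continuous map $Z\to Z'$ gives $\operatorname{ht}Z\le\operatorname{ht}Z'$. Also $\operatorname{ht}Z\le n$.
- **(H2)** The zero set of an odd continuous map $S^{n-1}\to\mathbb R^k$ has $\operatorname{ht}\ge n-k$.
- **(H3)** Disjoint sets $Z,Z'\subset S^{n-1}$ satisfy $\operatorname{ht}Z+\operatorname{ht}Z'\le n$.

The first two are standard. For (H3), we may assume both sets are nonempty. Disjoint neighbourhoods of their images in $\mathbb{RP}^{n-1}$ carry the nonzero mod $2$ homology classes of degrees $\operatorname{ht}Z-1$ and $\operatorname{ht}Z'-1$. Their intersection product vanishes, so these degrees sum to less than $n-1$.

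*Proof of Lemma 7.* We treat $E$, of rank $q$. The proof for $E_0$ is identical.

**Step 1: an odd homotopy.** By Lemma 5, choose a residual network $\varphi$ with $\|\varphi-A\|_{C(K)}\le\mu/(4\sqrt q)$. For $0\le\zeta\le\frac12$, let $\varphi_\zeta$ be this network with every branch multiplied by $2\zeta$, and put
$$h_\zeta(x)=\tfrac12\big(\varphi_\zeta(x)-\varphi_\zeta(-x)\big).$$
For $\frac12\le\zeta\le1$, interpolate linearly between $h_{1/2}$ and $A$.

The mappings $h_\zeta$ are odd and local, with a common radius and jointly continuous rules. We have $h_0=\mathrm{id}$ and $h_1=A$, and
$$x\in K,\quad h_\zeta(x)=0\quad\Longrightarrow\quad\|x\|\le\frac1{4\sqrt q}.\tag{5}$$
For $\zeta\le\frac12$ this follows from injectivity of $\varphi_\zeta$. For $\zeta\ge\frac12$ it follows from $\|Ax\|\ge\mu\|x\|$.

**Step 2: gluing.** Choose a continuous function $\zeta:W\to[0,1]$ with these properties:

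- it equals $1$ outside a compact subset of $O\times(-3,3)$;
- for $|t|\le2$, it is the same on all caps and vanishes near the closure of their complement.

Define a mapping $f$ on $H_{[-10,10]}$ as follows. If $\zeta(v)=1$, put $f(x)_v=(Dx)_v$. Otherwise, use a flat $G$-frame near $v$ to write $x=(x^1,\dots,x^q)$, and put
$$f(x)_v=\big(h_{\zeta(v)}(x^1)_v,\dots,h_{\zeta(v)}(x^q)_v\big).$$
Frames differ by signed permutations and $h_\zeta$ is odd, so this is well defined. The mapping $f$ is odd and continuous, and couples only sites at distance $O(1/\lambda)$.

Let $|x_v|$ be the largest Euclidean length of the $c$ components of $x_v$, and let $\|x\|=\max_v|x_v|$. For large $\lambda$ and $|t(v)|\le8$, we claim that
$$\|x\|\le1,\quad f(x)_{v+j}=0\ \text{ for all }|j|\le\sqrt\lambda\quad\Longrightarrow\quad|x_v|\le\tfrac12.\tag{6}$$
Otherwise, take counterexamples with $\lambda\to\infty$ and $v\to z\in W$. Use a smooth orthonormal frame near $z$, choosing a flat $G$-frame if $z$ lies over $O$. After centring at $v$, a subsequence converges coordinatewise to $x^1,\dots,x^q\in K$, all of which are zeros of $h_{\zeta(z)}$. By (5), the limit of $|x_v|$ is at most $\frac14$, a contradiction.

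**Step 3: local counts.** For $b\in\{-5,0,5\}$, consider the slab $|t-b|\le1$. We apply $f$ to its signals by extending them by zero and restricting the result. On the slabs $b=\pm5$ this gives $D$. On the slab $b=0$ it gives a direct product of $m$ identical cap factors and one identity factor.

Let $U$ be a slab or one of these factors. Among the signals on $U$ of norm $1$, define
$$Z^-(U)=\big\{f(x)=0\text{ on }(b,b+\tfrac34],\quad|x_v|\le\tfrac12\text{ on }[b+\tfrac12,b+1]\big\},$$
$$Z^+(U)=\big\{f(x)=0\text{ on }[b-\tfrac34,b],\quad|x_v|\le\tfrac12\text{ on }[b-1,b-\tfrac12]\big\},$$
where the intervals refer to $t$. Let $n^-(U)$ and $n^+(U)$ be the dimensions of the spaces of signals on $U$ supported in $t\le b$ and $t>b$, respectively. Put
$$\beta^\pm(U)=\operatorname{ht}Z^\pm(U)-n^\pm(U).$$
Write $\beta_b^\pm$ for a whole slab and $\beta_C^\pm$ for one cap factor.

For a cap factor, $Z^-$ and $Z^+$ are disjoint, since (6) would force a common point to have norm at most $\frac12$. By (H3),
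$$\beta_C^-+\beta_C^+\le0.\tag{7}$$

For the identity factor, projection onto $t\le0$ does not vanish on $Z^-$, and projection onto $t>0$ does not vanish on $Z^+$. So its $\beta^\pm$ are nonpositive. A point of $Z^\pm$ for the middle slab has norm $1$ in some factor, and its restriction lies in $Z^\pm$ of that factor. By (H1),
$$\beta_0^\pm\le m\beta_C^\pm.\tag{8}$$

Now let $b=\pm5$. A point $x\in Z^-$ attains its norm at a site $v$ with $t(v)<b+\frac12$. By (4),
$$(\Pi_bx)_v\approx(Q\chi_bDx)_v=(QDx)_v\approx x_v .$$
So $\Pi_b$ does not vanish on $Z^-$. Similarly, a point $x\in Z^+$ attains its norm where $t(v)>b-\frac12$, and there $(\Pi_bx)_v\approx0$. So $I-\Pi_b$ does not vanish on $Z^+$. By (H1),
$$\beta_b^-\le F(E),\qquad\beta_b^+\le-F(E).\tag{9}$$

**Step 4: comparison of slabs.** Let $(b,b')=(-5,0)$ or $(0,5)$. Let $Z$ consist of the $x\in H_{[b-1,b'+1]}$ with $\|x\|=1$ and $f(x)=0$ on $(b,b']$. By (H2),
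$$\operatorname{ht}Z\ge\dim H_{[b-1,b]}+\dim H_{(b',b'+1]} .$$
By (6), each $x\in Z$ satisfies $|x_v|\le\frac12$ on $[b+\frac12,b'-\frac12]$. Hence its restriction to the first slab lies in $Z^-$, or its restriction to the second lies in $Z^+$. By (H1),
$$\beta_b^-+\beta_{b'}^+\ge0.\tag{10}$$

Combining (7)–(10) gives
$$-F(E)\le-\beta_{-5}^-\le\beta_0^+\le m\beta_C^+\le-m\beta_C^-\le-\beta_0^-\le\beta_5^+\le-F(E).$$
Therefore $F(E)=-m\beta_C^+$. ∎

## Appendix A Auxiliary Lemmas

### A.1 Proof of Lemma 1

Let $\mathcal L$ be the set of Lipschitz local mappings whose flows, at all real times, have the stated approximation property. We use three standard closure properties; compare [5].

- $\mathcal L$ is a vector space.
- It contains every Lipschitz local mapping that is a limit of its elements, uniformly on bounded sets.
- It contains the Lie bracket of any two elements whose rules are in $C_b^\infty$, that is, bounded with all derivatives bounded.

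These follow from the splitting formula, Grönwall's inequality and the commutator formula, which hold in the Banach space $\mathbb X$. Since $\sigma$ is continuous and not a polynomial, its ridge functions span a dense space on compact sets [19]. So $\mathcal L$ contains every Lipschitz local mapping of radius $1$.

Fix a channel $\alpha$, and write $y_j=x_{j,\alpha}$ and $\partial_j=\partial/\partial y_j$. Let $\mathcal R$ consist of the $C_b^\infty$ functions $u$ of finitely many coordinates such that the mapping with rule $u$ in channel $\alpha$, and zero in the others, belongs to $\mathcal L$. Then $\mathcal R$ is closed under
$$\{u,v\}=\sum_j\big((u\circ\mathfrak t^j)\,\partial_jv-(v\circ\mathfrak t^j)\,\partial_ju\big).$$

Let $u\in\mathcal R$, let $v\in C_b^\infty$ have radius $1$, and put $g=\lambda^{-1}\sin\lambda y_0$. The function $w=\{u,g\}$ satisfies
$$w=u\cos\lambda y_0+O(1/\lambda),\qquad\partial_jw=-\delta_{j0}\,\lambda u\sin\lambda y_0+O(1).$$
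Hence
$$\{w,vg\}=uv(\cos^2\lambda y_0+\sin^2\lambda y_0)+O(1/\lambda),$$
and so $uv\in\mathcal R$. Next, for $|j|=1$,
$$\cos(\lambda y_j)\{u,\lambda^{-1}\sin\lambda y_j\}-\sin(\lambda y_j)\{u,\lambda^{-1}\cos\lambda y_j\}=u\circ\mathfrak t^j+O(1/\lambda).$$
Thus $\mathcal R$ is closed under shifts as well. It therefore contains all finite products of $C_b^\infty$ functions of single sites. The Stone–Weierstrass theorem, applied in each channel, finishes the proof. ∎

### A.2 Proof of Lemma 2

Since the rule is a polynomial and $\mu$ is common, there is $L$ with
$$\|\dot\Psi_t(x)-\dot\Psi_t(y)\|\le L\|\Psi_t(x)-\Psi_t(y)\|\qquad(x,y\in K).$$
Define an $L$-Lipschitz local mapping of radius $R$ by a finite-window version of McShane's extension formula:
$$f_{t,R}(z)_{0,\alpha}=\min_{x\in K}\Big(\dot\Psi_t(x)_{0,\alpha}+L\max_{|j|\le R}|z_j-\Psi_t(x)_j|_\infty\Big).$$
At $z=\Psi_t(y)$, this increases with $R$ and is at most $\dot\Psi_t(y)_{0,\alpha}$. If $x$ is a cluster point of minimizers in the product topology, the limit is at least
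$$\dot\Psi_t(x)_{0,\alpha}+L\|\Psi_t(y)-\Psi_t(x)\|\ge\dot\Psi_t(y)_{0,\alpha}.$$
By Dini's theorem and shift invariance of $K$, we get $f_{t,R}\circ\Psi_t\to\dot\Psi_t$ uniformly on $K$.

Divide $[0,1]$ into steps of length $\tau$. At each grid time $t$, choose $R$ so that this error is at most $\tau$. Then
$$\phi(f_{t,R},\tau)\circ\Psi_t=\Psi_{t+\tau}+O(\tau^2),$$
with a constant independent of $R$. The composition of these flows therefore carries $\Psi_0$ to within $O(e^L\tau)$ of $\Psi_1$. Now apply Lemma 1. ∎

### A.3 Proof of Lemma 3

Since the index is trivial, $\det\hat A=e^g$ for a continuous function $g$ satisfying (1). Multiplication by $e^{-tg/c}$ deforms $\hat A$ into $SL_c(\mathbb C)$. This settles $c=1$.

For $c\ge2$, build the torus from the faces of $[-\pi,\pi]^d$. By equivariant homotopy extension, it suffices to prove the following for $j\le4$: a map $M:[-\pi,\pi]^j\to SL_c(\mathbb C)$ that satisfies (1) and equals $I$ on the boundary is homotopic to $I$ through such maps.

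For $j=0$, this is connectedness of $SL_c(\mathbb R)$. For $j\ge1$, induction lets us assume that $M=I$ on $\theta_j=0$. Then $M$ is determined by its upper half, which defines a class in $\pi_j(SL_c(\mathbb C))$. If the class vanishes, we contract the upper half and reflect the homotopy.

Call $g:\mathbb R^{j-1}\times\mathbb R\to SL_c(\mathbb C)$ *symmetric* if it equals $I$ outside the unit ball and $g(-\xi,u)=\overline{g(\xi,u)}$. For such $g$, the maps
$$(\xi,u)\mapsto g(\xi,|u|-t),\qquad-1\le t\le\tfrac32,$$
satisfy (1) and join $I$ to a map whose upper half has class $[g]$. By pointwise multiplication we can change the class of $M$ by any multiple of $[g]$. It therefore suffices to find symmetric generators.

The groups $\pi_1$ and $\pi_2$ vanish. The group $\pi_3$ is generated by $SU(2)=\mathbb R^3\cup\{\infty\}$, with $I$ at infinity. Conjugation acts here with signs $(-,-,+)$, so this generator has a symmetric representative.

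The group $\pi_4$ vanishes for $c\ge3$. For $c=2$ it is generated by the suspension of the Hopf map $(z,w)\mapsto z/w$. The Hopf map commutes with conjugation, so it intertwines the signs $(-,-,+)$ and $(-,+)$. Suspending along a coordinate with sign $-$ gives a symmetric generator. ∎
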